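\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Aut}{\mathrm{Aut}}

\title{Paths in the kernel of CycleGAN:\\ from a solution to its mirror image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact solutions of the CycleGAN problem, which form its kernel, differ from each other by automorphisms of the data distribution. We ask whether a solution can be deformed into its mirror image while the loss stays zero. Orientation forbids this for diffeomorphisms, but elements of the kernel are only invertible almost everywhere. We consider an $n$-dimensional Gaussian latent space, $n\ge3$, and generators with $p$-integrable derivatives. We show that such a deformation exists if $p<\lceil n/2\rceil$ and does not exist if $p\ge\lfloor n/2\rfloor+1$. In odd dimensions the threshold is therefore exactly $(n+1)/2$. The same exponent decides whether the Jacobian of a solution can change sign, and it is larger by one than the known threshold for Sobolev homeomorphisms. For $L$-Lipschitz generators, the loss barrier between a solution and its mirror image lies between constant multiples of $L^{-n-2}$ and $L^{-n/2}$. The barrier for a permutation of classes has order $1/L$ in every dimension.
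\end{abstract}

\section{Introduction}

Unpaired translation between two distributions $\mu$ and $\nu$ is commonly learned with CycleGAN \cite{zhu}, which trains two generators $G$ and $F$ on the loss
\begin{equation}\label{eq:loss}
\Loss(G,F)=D_f(G_*\mu\Vert\nu)+D_f(F_*\nu\Vert\mu)
+\alpha_{\rm cyc}\big(\E_{x\sim\mu}|F(G(x))-x|+\E_{y\sim\nu}|G(F(y))-y|\big).
\end{equation}
Here $\alpha_{\rm cyc}>0$, the norm is Euclidean, and $D_f$ is the divergence of a convex function $f\ge0$ that vanishes only at $1$. Moriakov, Adler and Teuwen \cite{mat} call the zero set of $\Loss$ the \emph{kernel}. They show that it consists of the pairs $(G,G^{-1})$ with $G$ an isomorphism of probability spaces, so that $\Aut(\mu)$ acts on it freely and transitively. Three kinds of automorphisms stand out in their paper: rotations of a Gaussian latent vector, a mirror flip of brain scans, and permutations of digit classes.

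Rotations can be reached gradually from the identity, whereas the other two look like discrete choices. One might hope that a model which has the correct handedness, for example after supervised pretraining, cannot lose it as long as the loss stays small and the generators stay regular. This is a question about the path components of the kernel. Some regularity is necessary, since the full automorphism group of a nonatomic Lebesgue space is contractible \cite{keane}. We ask how much.

As in \cite{mat}, let $\mu=\Phi_*\gamma$ and $\nu=\Psi_*\gamma$, where $\gamma$ is the standard Gaussian measure on $\R^n$ and $\Phi,\Psi$ are embeddings. The formula $G=\Psi\circ\varphi\circ\Phi^{-1}$ identifies the kernel with $\Aut(\gamma)$. We measure regularity in these latent coordinates, and so take $\mu=\nu=\gamma$. (If $\Phi,\Psi$ are bi-Lipschitz diffeomorphisms of $\R^n$, returning to data coordinates changes derivatives, Lipschitz constants and the loss by bounded factors.) For $1\le p<\infty$ put
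\[
\K_p=\{\varphi\in\Aut(\gamma):\ \varphi,\varphi^{-1}\in W^{1,p}(\gamma)\},
\]
with the metric $\|\varphi-\psi\|_{W^{1,p}(\gamma)}+\|\varphi^{-1}-\psi^{-1}\|_{W^{1,p}(\gamma)}$. These are the exact solutions with finite gradient penalty $\E|DG|^p+\E|DF|^p$. Throughout, $R$ is the reflection in a hyperplane through the origin, and
\[
m=\lceil n/2\rceil,\qquad q=\lfloor n/2\rfloor+1 .
\]

\begin{theorem}[Threshold for mirroring]\label{thm:main}
Let $n\ge3$.
\begin{enumerate}
\item If $1\le p<m$, then $\id$ and $R$ are joined by a path of involutions in $\K_p$. The Jacobian of each intermediate map is positive on one open set and negative almost everywhere on another.
\item If $p\ge q$, then the Jacobian of every element of $\K_p$ has constant sign almost everywhere, and no path in $\K_p$ joins $\id$ to $R$.
\end{enumerate}
In particular, for odd $n$ such a path exists if and only if $p<(n+1)/2$.
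\end{theorem}

Work on the ambiguity of CycleGAN has concentrated on selecting one solution, by optimal transport \cite{bezenac}, by matching several conditional distributions \cite{sf}, or with the help of an aligned pair \cite{single}. Mirrored solutions also appear in recent experiments on unpaired alignment \cite{syrota}. We know of no earlier study of the components of $\K_p$.

The closest mathematical results concern Haj{\l}asz's question whether the Jacobian of a Sobolev \emph{homeomorphism} can change sign. Hencl and Mal\'y \cite{hm} proved that it cannot if $p>\lfloor n/2\rfloor$, or if $n\le3$ and $p\ge1$. Campbell, Hencl and Tengvall \cite{cht} gave counterexamples for $n\ge4$ and $p<\lfloor n/2\rfloor$. See \cite{gh} for the borderline exponent with a Sobolev inverse, and \cite{cdh} for further examples. Neither half of Theorem~\ref{thm:main} follows from these results. In odd dimensions our examples reach into the range where homeomorphic ones do not exist. Our rigidity statement assumes neither continuity nor injectivity at every point, on which the linking argument of \cite{hm} depends.

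We prove the two halves of Theorem~\ref{thm:main} in Section~\ref{s:theory}, as Propositions~\ref{prop:rigid} and~\ref{prop:path}. In Section~\ref{s:barrier} we pass to approximate solutions with a Lipschitz bound, and compare the cost of a mirror flip with that of a class permutation. Appendix~\ref{s:app} contains background and the proofs of two technical lemmas. Unless stated otherwise, $c,C>0$ denote constants depending only on $n$, $f$ and $\alpha_{\rm cyc}$.

\section{Theory}\label{s:theory}

\subsection{Orientation as an invariant of the kernel}

Let $G\in\K_1$ and $F=G^{-1}$. By Lemma~\ref{lem:cov}, $DF(G(x))DG(x)=I$ almost everywhere. Hence $\sigma=\operatorname{sign}\det DG$ takes the values $\pm1$, and the same lemma gives
\begin{equation}\label{eq:cov}
\int\sigma\,G^*\beta=\int\beta\qquad\text{for every integrable $n$-form }\beta .
\end{equation}
We want to prove that $d\sigma=0$. The regularity of $F$ gives a version of this equation in which $d\sigma$ is multiplied by $\lfloor n/2\rfloor$ differentials of functions of $G$. Preservation of measure then allows us to remove these differentials one at a time.

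\begin{prop}[Rigidity of orientation]\label{prop:rigid}
Let $n\ge2$ and $p\ge q$. For every $G\in\K_p$ the sign $\sigma$ is almost everywhere equal to a constant $\sigma(G)$. If, moreover, $(G_k)$ is bounded in $\K_p$ and $G_k\to G$, $G_k^{-1}\to G^{-1}$ in measure, then $\sigma(G_k)=\sigma(G)$ for large $k$.
\end{prop}

\begin{proof}
Let $\omega$ and $\eta$ be smooth compactly supported forms of degrees $q-1$ and $n-q$. Since $n-q+1\le q\le p$, we have $F^*d\eta=d(F^*\eta)\in L^1_{\rm loc}$ by fact (F1) of Appendix~\ref{s:app}. Also $G^*F^*d\eta=d\eta$ almost everywhere. Taking $\beta=\omega\wedge F^*d\eta$ in \eqref{eq:cov}, we get
\begin{equation}\label{eq:dual}
\int\sigma\,G^*\omega\wedge d\eta=\int\omega\wedge F^*d\eta=(-1)^{q}\int d\omega\wedge F^*\eta .
\end{equation}
For $0\le j\le q-1$ consider the following statement.
\begin{quote}
$(A_j)$\quad For all $u_1,\dots,u_j\in C_c^\infty(\R^n)$, the locally integrable form
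$\sigma\,d(u_1\circ G)\wedge\dots\wedge d(u_j\circ G)$ is closed in the sense of distributions.
\end{quote}
Equation \eqref{eq:dual} with $\omega=du_1\wedge\dots\wedge du_{q-1}$ proves $(A_{q-1})$.

Assume $(A_j)$ for some $1\le j\le q-1$, and let $\Theta=\sigma\,d(u_1\circ G)\wedge\dots\wedge d(u_{j-1}\circ G)$. Fix $g\in C_c^\infty(\R^n)$. Then $g\circ F\in W^{1,p}(\gamma)$, so there are $v_k\in C_c^\infty(\R^n)$ converging to $g\circ F$ in $W^{1,p}(\gamma)$. As $G$ preserves $\gamma$,
\[
r_k:=\big(Dv_k-D(g\circ F)\big)\circ G\longrightarrow0\quad\text{in }L^p(\gamma).
\]
The chain rule gives $D(v_k\circ G)-Dg=r_k\,DG$ almost everywhere, and therefore
\[
|d(v_k\circ G)\wedge\Theta-dg\wedge\Theta|\le C(u_1,\dots,u_{j-1})\,|r_k|\,|DG|^j .
\]
The right side tends to zero in $L^1(\gamma)$ by H\"older's inequality, because $j+1\le p$. By $(A_j)$, the form $dg\wedge\Theta$ is thus an $L^1_{\rm loc}$ limit of closed forms, and so $dg\wedge d\Theta=0$. Choosing $g=x_i$ on an arbitrary ball, we find that $dx_i\wedge d\Theta=0$ for every $i$. The form $d\Theta$, whose coefficients are distributions, has degree $j<n$, so it must vanish. This proves $(A_{j-1})$. By induction we reach $(A_0)$, which says that $\sigma$ is constant.

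For the second claim, note that $\int G^*\omega\wedge d\eta=\pm\int G^*d\omega\wedge\eta$ by (F1). Since $DG$ is invertible almost everywhere, we can choose $\omega,\eta$ so that this integral is nonzero. Both forms have degree at most $q-1<p$. By (F2), the integrals $\int G_k^*\omega\wedge d\eta$ and $\int d\omega\wedge(G_k^{-1})^*\eta$ converge to those for $G$. Now \eqref{eq:dual} shows that $\sigma(G_k)\to\sigma(G)$.
\end{proof}

This proves part 2 of Theorem~\ref{thm:main}. It also excludes paths from $\id$ to $R$ that have bounded gradient penalty and are merely continuous in measure.

\subsection{Existence of a path to the mirror image}

We now construct an automorphism that reverses orientation inside a cube of size $h$ and is the identity outside. As $h$ grows from $0$ to $\infty$, it will move from $\id$ to $R$. Until Proposition~\ref{prop:path} we assume that $n=2m-1\ge3$.

The cube will be filled by segments that run between two disjoint polyhedra of codimension $m$, and each segment will be turned around. Placing singularities on a dual skeleton is a standard device in the theory of Sobolev maps between manifolds \cite{bethuel,hl}. Here the map must also be invertible and preserve $\gamma$ exactly. We use the following triangulation, which is constructed in Appendix~\ref{s:app}.

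\begin{lemma}[Coloured triangulation]\label{lem:tri}
There are an open cube $U\subset\R^{2m-1}$ and a locally finite triangulation of $U$, with vertices coloured red and blue, such that:
\begin{enumerate}
\item every $n$-simplex has $m$ red and $m$ blue vertices;
\item the $n$-simplices belong to finitely many similarity classes, and their diameters tend to zero as they approach $\partial U$;
\item the origin is the barycentre of an $n$-simplex.
\end{enumerate}
\end{lemma}

Dilate this triangulation by $h>0$. For $x\in hU$, let $\tau(x)$ be the sum of its blue barycentric coordinates, and put
\[
\theta=\min(\tau,1-\tau),\qquad\Omega_h=\{x\in hU:\theta(x)>0\}.
\]
The open set $\Omega_h$ has full measure in $hU$. Grouping the barycentric coordinates by colour, we write each $x\in\Omega_h$ as
\[
x=(1-\tau)a+\tau b,
\]
with $a$ in the red face and $b$ in the blue face of a simplex containing $x$. The maps $a,b,\tau$ do not depend on the choice of simplex and are locally Lipschitz on $\Omega_h$. On an $n$-simplex of diameter $\delta$, property 2 gives
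\begin{equation}\label{eq:geom}
|b-a|\le\delta,\qquad|\nabla\tau|\le C/\delta,\qquad|Da|+|Db|\le C/\theta .
\end{equation}
In the coordinates $(a,b,\tau)$ on this simplex, $\gamma$ is a constant multiple of $\rho_{ab}(\tau)\,da\,db\,d\tau$, where
\[
\rho_{ab}(t)=\big(t(1-t)\big)^{m-1}\exp\big(-|(1-t)a+tb|^2/2\big).
\]
We reverse each segment by exchanging opposite quantiles. That is, we define the smooth function $T=T(a,b,\tau)\in(0,1)$ and the map $S_h$ by
\begin{equation}\label{eq:S}
\int_0^\tau\rho_{ab}=\int_T^1\rho_{ab},\qquad
S_h(x)=\begin{cases}(1-T)a+Tb,&x\in\Omega_h,\\ x,&x\notin\Omega_h.\end{cases}
\end{equation}
For fixed $a,b$, the map $\tau\mapsto T$ is a decreasing involution preserving $\rho_{ab}(\tau)\,d\tau$. Hence $S_h$ is an involution preserving $\gamma$, and its Jacobian is negative inside every $n$-simplex. Its derivative is controlled by the functions
\[
N(x)=1+|x|+|S_h(x)|,\qquad w(x)=N(x)/\theta(x)\qquad(x\in\Omega_h).
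\]
The next estimate is proved in Appendix~\ref{s:app}. Here and below, the constants do not depend on $h$.

\begin{lemma}[Derivative bound]\label{lem:der}
The map $S_h$ is locally Lipschitz on $\Omega_h$, and $|DS_h|\le Cw$ almost everywhere there.
\end{lemma}

The exponent $m$ enters through the measure of the set where $w$ is large.

\begin{lemma}[Tail bound]\label{lem:tail}
For $L\ge1$ the set $E_L=\{x\in\Omega_h:w(x)>L\}$ satisfies $\int_{E_L}N\,d\gamma\le CL^{-m}$. In particular, $\sup_h\int_{\Omega_h}w^p\,d\gamma<\infty$ for $1\le p<m$.
\end{lemma}

\begin{proof}
On $E_L\cap\{\theta>1/4\}$ we have $N>L/4$. This part contributes at most $(4/L)^m\int N^{m+1}d\gamma\le CL^{-m}$, since $S_h$ preserves $\gamma$.

Since $\theta(0)=1/2$, we have $\theta>1/4$ on a ball of radius $ch$ about the origin. So if $\theta(x)\le1/4$, then $h\le C|x|$ and $|S_h(x)|\le|x|+Ch\le C|x|$. For an integer $k\ge1$, consider the points of $E_L$ with $\theta\le1/4$ and $k-1\le|x|<k$. If there are any, then $h\le Ck$, and they satisfy $N\le Ck$ and $\theta\le Ck/L$. Under the uniform measure on a simplex, $\tau$ has the $\mathrm{Beta}(m,m)$ law. Thus $\{x\in hU:\theta\le s\}$ has volume at most $Cs^mh^n$. The remaining part of the integral is therefore at most
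\[
C\sum_{k\ge1}k\,(k/L)^m\,k^n\,e^{-(k-1)^2/2}\le CL^{-m}.\qedhere
\]
\end{proof}

We still have to check that the distributional derivative of $S_h$ has no singular part on $\partial\Omega_h$. For this we cut the map off, in a way that will be used again in Section~\ref{s:barrier}. Let $\kappa$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be affine on $[1,2]$. For $L\ge1$ put
\begin{equation}\label{eq:trunc}
S_{h,L}(x)=x+\kappa\big(w(x)/L\big)\,\big(S_h(x)-x\big)\quad\text{on }\Omega_h,
\qquad S_{h,L}(x)=x\quad\text{elsewhere}.
\end{equation}

\begin{lemma}[Truncation]\label{lem:trunc}
The map $S_{h,L}$ is $CL$-Lipschitz on $\R^n$. For $1\le p<m$, the maps $S_h$, $h>0$, form a bounded subset of $W^{1,p}(\gamma)$, and their weak derivatives are the pointwise ones.
\end{lemma}

\begin{proof}
On a simplex of diameter $\delta$, Lemma~\ref{lem:der} and \eqref{eq:geom} give
\[
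|\nabla w|\le C\,\frac w\theta\Big(1+\frac1\delta\Big),\qquad|S_h(x)-x|\le\min(N,\delta).
\]
The product of the left sides is at most $Cw^2$. It follows that $|DS_{h,L}|\le Cw+Cw^2/L\le Cw$ almost everywhere on $\{w\le2L\}$. Outside this set, $S_{h,L}$ is the identity.

The map $u=S_{h,L}-\id$ vanishes near $\{x\in hU:\theta=0\}$, because $w\ge1/\theta$. It tends to zero at $\partial(hU)$, because the simplices shrink there. Hence $u$ is continuous on $\R^n$ and locally $CL$-Lipschitz on the open set $\{u\ne0\}$. Restricting to line segments shows that it is $CL$-Lipschitz on $\R^n$.

As $L\to\infty$, the maps $S_{h,L}$ and their derivatives converge almost everywhere to $S_h$ and its pointwise derivative. On $\Omega_h$ both are dominated by $Cw$. Lemma~\ref{lem:tail} and dominated convergence give the second claim.
\end{proof}

\begin{prop}[A path of exact solutions]\label{prop:path}
Let $n\ge3$ and $1\le p<m$. There is a path of involutions in $\K_p$ from $\id$ to $R$.
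\end{prop}

\begin{proof}
First let $n$ be odd. Rotate the triangulation so that the segment $[a,b]$ through the origin is normal to the hyperplane fixed by $R$. Put $S_0=\id$ and $S_\infty=R$. We claim that $h\mapsto S_h$ is continuous from $[0,\infty]$ to $W^{1,p}(\gamma)$. The family is bounded in $W^{1,p'}(\gamma)$ for $p<p'<m$. By Vitali's theorem, it suffices to show that $S_h(x)\to S_{h_0}(x)$ and $DS_h(x)\to DS_{h_0}(x)$ for almost every $x$ as $h\to h_0$.

If $h_0=0$, every $x\ne0$ eventually lies outside $h\overline U$. If $0<h_0<\infty$, almost every $x$ lies outside $h_0\overline U$ or in the interior of an $n$-simplex. In either case $S_h(x)$ is smooth in $(h,x)$ nearby.

For $h_0=\infty$ put $\varepsilon=1/h$. For $y$ near $0$ in the undilated triangulation, let $e(y)$ be the unit direction of the segment through $y$, and let $\ell_-(y),\ell_+(y)>0$ be the distances to its red and blue ends. These functions are smooth. For fixed $x$ and small $\varepsilon>0$ we have $S_h(x)=x+t\,e(\varepsilon x)$, where $t$ is the unique zero of
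\[
H(\varepsilon,x,t)=\Big(\int_{-\infty}^0-\int_t^\infty\Big)
\big(\ell_-(\varepsilon x)+\varepsilon s\big)_+^{m-1}\big(\ell_+(\varepsilon x)-\varepsilon s\big)_+^{m-1}
e^{-|x+s\,e(\varepsilon x)|^2/2}\,ds .
\]
Since $m\ge2$, dominated convergence shows that $H$ is $C^1$ near $\varepsilon=0$. At $\varepsilon=0$ we have $\partial_tH>0$, and the zero is $t=-2\langle x,e(0)\rangle$. By the implicit function theorem, $t$ is a $C^1$ function of $(\varepsilon,x)$ there. Hence $S_h(x)\to Rx$ and $DS_h(x)\to R$, which proves the claim.

If $n=2m$, split $\R^n=\R^{2m-1}\times\R$ so that $R$ acts on the first factor, and use $S_h\times\id$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For solutions that are standard at infinity, orientation is the only possible obstruction. Let $\K_p^c$ consist of the elements of $\K_p$ that agree with an orthogonal map outside some ball.

\begin{corr}[Components]
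Let $n\ge3$. For $p\ge q$, the space $\K_p^c$ has exactly two path components. For $1\le p<m$, it lies in a single path component of $\K_p$.
\end{corr}

\begin{proof}
Since $\mathrm{SO}(n)$ is connected, by Theorem~\ref{thm:main} it suffices to join each $\varphi\in\K_p^c$ to its orthogonal map within $\K_p^c$. We may assume that this map is $\id$, and we use Alexander's trick. Let $\Lambda$ be the radial diffeomorphism that takes $\gamma$ to Lebesgue measure on the centred open ball $B$ of volume one. Then $\psi=\Lambda\varphi\Lambda^{-1}$ preserves volume and is the identity outside a smaller concentric ball. Extend it by the identity to $\R^n$. The maps $\psi_\lambda(x)=\lambda\psi(x/\lambda)$, $0<\lambda\le1$, preserve volume and are the identity outside the same ball. They depend continuously on $\lambda$ in $W^{1,p}(B)$ and tend to $\id$ as $\lambda\to0$, because $\|D\psi_\lambda-I\|_p^p=\lambda^n\|D\psi-I\|_p^p$. The same holds for their inverses. Thus $\Lambda^{-1}\psi_\lambda\Lambda$ is the required path.
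\end{proof}

\section{Results for Lipschitz generators}\label{s:barrier}

Networks with bounded weights are Lipschitz and cannot follow the path $S_h$ exactly, so we ask how much loss they must incur. Let $\mu=\nu$ and $\varphi\in\Aut(\mu)$. Define the \emph{barrier}
\[
B_\varphi(L)=\inf\ \sup_{0\le t\le1}\Loss(G_t,F_t).
\]
The infimum is over families of $L$-Lipschitz self-maps of the ambient Euclidean space that are continuous in $(t,x)$ and satisfy $(G_0,F_0)=(\id,\id)$ and $(G_1,F_1)=(\varphi,\varphi^{-1})$ $\mu$-almost everywhere. The maps need not be invertible. In this section we assume that $f(t)\le C|t-1|$, so that $D_f$ is bounded by a multiple of total variation. This covers the Jensen--Shannon divergence of the original GAN.

\begin{prop}[Barrier for a mirror flip]\label{prop:mirror}
Let $\mu=\gamma$ and $n\ge3$. For all $L\ge1$,
\[
cL^{-2q}\le B_R(L)\le CL^{-m}.
\]
\end{prop}

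\begin{proof}
\emph{Upper bound.} As before, we may assume that $n$ is odd. Take $G=F=S_{h,L}$. This map agrees with $S_h$ outside $E_L$, so the divergence terms are at most $C\gamma(E_L)$. We have $G(G(x))=x$ unless $x$ or $S_h(x)$ lies in $E_L$. The segment $[x,S_h(x)]$ is mapped into itself by $S_h$, and hence by $G$, so $|G(G(x))-x|\le N(x)$. Since $N$ and $\gamma$ are invariant under $S_h$, Lemma~\ref{lem:tail} gives
\[
\Loss(S_{h,L},S_{h,L})\le C\int_{E_L}N\,d\gamma\le CL^{-m}.
\]
The proof of Proposition~\ref{prop:path} shows that, as $h\to h_0\in[0,\infty]$, the maps $S_{h,L}$ converge almost everywhere to $S_{h_0,L}$, where $S_{0,L}=\id$ and
\[
S_{\infty,L}(x)=x+\kappa\big((2+4|x|)/L\big)(Rx-x).
\]
The common Lipschitz bound makes the convergence locally uniform. We finish the path by interpolating linearly from $S_{\infty,L}$ to $R$. All maps on this last piece satisfy $|G(x)|\le|x|$ and agree with $R$ on $\{2+4|x|\le L\}$. Their loss is at most $CL^{-m}$ by the Gaussian tail bound.

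The whole path is $CL$-Lipschitz, so rescaling $L$ proves the bound for $L\ge C$. For smaller $L$, use the linear interpolation from $\id$ to $R$, whose loss is bounded.

\emph{Lower bound.} We use linked spheres, as in \cite{hm}, together with a majority vote over their translates. Fix round spheres $\Sigma_1,\Sigma_2\subset\R^n$ of dimensions $q-1$ and $n-q$, at distance at least $2$ and with linking number $1$. Given an admissible path, let $d_t(x)=|F_t(G_t(x))-x|$. This function is $2L^2$-Lipschitz.

Call a point $v$ of the open unit ball \emph{good at time $t$} if $d_t<1$ on $(\Sigma_1\cup\Sigma_2)+v$. In that case $G_t(\Sigma_1+v)$ and $G_t(\Sigma_2+v)$ are disjoint, since $G_t(x)=G_t(x')$ implies $|x-x'|\le d_t(x)+d_t(x')$. The linking number $\lambda(t,v)$ of these two parametrized spheres is locally constant on the open set of good pairs $(t,v)$.

Fix $t$ and draw $v,v'$ independently and uniformly from the unit ball. Put
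\[
J=\sum_{i=1}^2\int_{\Sigma_i}\int_0^1d_t\big(u+(1-s)v+sv'\big)\,ds\,du .
\]
If some point of $[v,v']$ is not good, one of the two integrands takes a value at least $1$. That integrand is $CL^2$-Lipschitz on $\Sigma_i\times[0,1]$, which has dimension at most $q$, so $J\ge cL^{-2q}$. On the other hand, the point $u+(1-s)v+sv'$ lies in a fixed ball and has density at most $C$. Hence $\E J\le C\int d_t\,d\gamma\le C\Loss(G_t,F_t)$.

Suppose that the loss stays below a sufficiently small multiple of $L^{-2q}$. By Markov's inequality, for every $t$ the whole segment $[v,v']$ is good with probability greater than $1/2$. Fixing a suitable $v$, we see that $\lambda(t,\cdot)$ takes a single value $\lambda_t$ on more than half of the ball. It does so on a compact set of more than half the volume, so $\lambda_t$ is locally constant in $t$. But $\lambda_0=1$ and $\lambda_1=-1$, a contradiction.
\end{proof}

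For the digit permutations we use the explanation proposed in \cite{mat}, in which the latent code splits into a class and an independent style. Let $\mu$ be the product of the uniform law on $\{1,\dots,k\}\subset\R$ and $\gamma$. A permutation $\pi$ acts by $\varphi_\pi(i,z)=(\pi(i),z)$. The lower bound below uses the isoperimetric mechanism known from Lipschitz generators of multimodal distributions \cite{tanielian,salmona}.

\begin{prop}[Barrier for a class permutation]\label{prop:perm}
For $\pi\ne\id$ and $L\ge3k$ we have $c/L\le B_{\varphi_\pi}(L)\le C/L$. The constants depend on $k$, $f$ and $\alpha_{\rm cyc}$, but not on $n$.
\end{prop}

\begin{proof}
Choose $i$ with $\pi(i)\ne i$. Let $G_t^0$ be the first coordinate of $G_t$, and put $u_t(z)=\min(1,|G_t^0(i,z)-i|)$. The mean of $u_t$ moves from $0$ to $1$, so it equals $1/2$ for some $t$. For this $t$ let $\beta=\gamma(0<u_t<1)$. The gradient of $u_t$ vanishes almost everywhere outside this set, so the Gaussian $L^1$ Poincar\'e inequality (F3) gives
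\[
(1-\beta)/2\le\E|u_t-\E u_t|\le\sqrt{\pi/2}\;L\beta .
\]
Hence $\beta\ge1/(4L)$. Where $0<u_t<1$, the number $G_t^0(i,z)$ is not an integer. Thus $(G_t)_*\mu$ has mass at least $\beta/k$ off the support of $\mu$, and the loss is at least $f'(\infty)/(4kL)$.

For the upper bound, let $D_\pi$ be the piecewise affine interpolation of $i\mapsto\pi(i)-i$, constant on either side of $[1,k]$. It is $k$-Lipschitz and bounded by $k$. With $M=L/(3k)$, put
\[
G_t(y,z)=\big(y+\kappa(M(z_1-t))\,D_\pi(y),\ z\big),\qquad t\in[-\infty,\infty],
\]
and define $F_t$ in the same way from $\pi^{-1}$. These maps are $L$-Lipschitz and move points by at most $k$. Outside an invariant slab of mass at most $1/M$, they agree with mutually inverse automorphisms. So the loss is at most $C/L$.
\end{proof}

\section{Discussion and future work}

A mirror flip and a class permutation both leave the loss at zero, but they are separated from the correct solution in different ways. The class coordinate of an exact Sobolev solution is an integer-valued Sobolev function of the style, hence constant. So any gradient penalty with $p\ge1$ keeps the class assignment fixed along a path in the kernel. To keep the handedness fixed, the exponent must be about half the latent dimension. The quadratic penalty suffices for $n=2,3$ and fails for every $n\ge5$. Tying the two generators together does not help, because our path consists of involutions.

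The discontinuities of that path cannot always be avoided. Along any path in $\K_p$, the quantity $\gamma(\det D\varphi>0)$ varies continuously, so a path from $\id$ to $R$ contains a map whose Jacobian changes sign. For $p>\lfloor n/2\rfloor$ this map is not a homeomorphism, by \cite{hm}. In odd dimensions, invertibility enforced only through the loss therefore costs one more unit of integrability than is sufficient for homeomorphisms.

Two gaps remain. For even $n$ we have not decided the range $n/2\le p<n/2+1$, which includes the quadratic penalty in dimension four. The exponents in Proposition~\ref{prop:mirror} differ by a factor of about two, and we have not tracked how its constants depend on $n$. Our results describe the population loss over classes of functions. Whether gradient training of a particular architecture finds such paths is a separate question.

\appendix
\section{Background and auxiliary proofs}\label{s:app}

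An automorphism is a measure-preserving map with a measurable inverse almost everywhere. Maps that agree almost everywhere are identified. The space $W^{1,p}(\gamma)$ consists of the weakly differentiable maps $G$ with $G,DG\in L^p(\gamma)$, and $C_c^\infty$ is dense in it. In $D_f(P\Vert Q)$, each unit of mass of $P$ that is singular to $Q$ contributes $f'(\infty)=\lim_{t\to\infty}f(t)/t>0$.

The linking number of continuous maps $g_i:\Sigma_i\to\R^n$ with disjoint images, where $\dim\Sigma_1+\dim\Sigma_2=n-1$, is the degree of $(u,v)\mapsto(g_1(u)-g_2(v))/|g_1(u)-g_2(v)|$. It changes sign when both maps are composed with a reflection.

Pull-backs of forms by Sobolev maps are defined pointwise almost everywhere. We use three standard facts, in which $\eta$ is a smooth compactly supported $j$-form.
\begin{enumerate}
\item[(F1)] If $G\in W^{1,p}_{\rm loc}$ and $j+1\le p$, then $d(G^*\eta)=G^*d\eta$ in distributions. This follows by mollifying $G$.
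\item[(F2)] If $G_k$ is bounded in $W^{1,p}_{\rm loc}$, $G_k\to G$ locally in measure, and $p>\max(j,1)$, then $G_k^*\eta\to G^*\eta$ in distributions. Indeed, the $j\times j$ minors converge weakly in $L^{p/j}_{\rm loc}$ \cite[Chapter~8]{dac}, and the coefficients of $\eta$ composed with $G_k$ converge in every $L^r_{\rm loc}$ with $r<\infty$.
\item[(F3)] Every Lipschitz $u:\R^n\to\R$ satisfies $\E_\gamma|u-\E_\gamma u|\le\sqrt{\pi/2}\;\E_\gamma|\nabla u|$ \cite{pisier}.
\end{enumerate}

\begin{lemma}[Change of variables]\label{lem:cov}
Let $G\in\K_1$ and $F=G^{-1}$. Then $DF(G(x))DG(x)=I$ almost everywhere, and $\int(u\circ G)\,|\det DG|\,dx=\int u\,dy$ for all $u\in L^1(\R^n)$.
\end{lemma}

\begin{proof}
Up to a null set, $\R^n$ is a countable union of Borel sets on each of which a given Sobolev map and its derivative agree with a $C^1$ map and its derivative \cite[Section~6.6]{eg}. Apply this to $G$ and $F$. Preimages of null sets under $G$ and $F$ are null. So there are disjoint Borel sets $A_i$, whose union $A$ has full measure, and $C^1$ maps $G_i,F_i$, such that on $A_i$
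\[
G=G_i,\qquad DG=DG_i,\qquad F\circ G=F_i\circ G_i=\id,\qquad DF\circ G=DF_i\circ G_i .
\]
Differentiating $F_i\circ G_i$ at density points of $A_i$ gives the first claim. The map $G$ is injective on $A$. Its image $G(A)$ has full measure, since $F(y)\in A$ and $G(F(y))=y$ for almost every $y$. Summing the area formula for $G_i$ on $A_i$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Let $U=(-1,1)^n$ and $Q_k=[-1+2^{-k},1-2^{-k}]^n$ for $k\ge0$. Tile the closure of $Q_{k+1}\setminus Q_k$ by dyadic cubes of side $2^{-k-1}$. Call a face of such a cube, of any dimension from $0$ to $n$, a \emph{cell} if it is not contained in $\partial Q_{k+1}$. The relative interiors of the cells partition $U$, and the boundary of each cell is a finite union of cells of lower dimension.

Triangulate the cells in order of increasing dimension, by coning the boundary of each from its centre. Every resulting $n$-simplex has one vertex at the centre of a cell of each dimension $0,\dots,2m-1$. Colour a vertex red if that dimension is less than $m$, and blue otherwise. The vertices in a cube of side $2^{-k-1}$ belong to $2^{-k-3}\mathbb Z^n$, so only finitely many shapes occur. Finally, translate the barycentre of one $n$-simplex to the origin.
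\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
The map is locally Lipschitz because $T$ is smooth and $a,b,\tau$ are locally Lipschitz. Fix $x$ in the interior of an $n$-simplex, and let $\ell=|b-a|$. Parametrize $[a,b]$ by arclength as $x_u$, $0\le u\le\ell$. Let $g(u)$ be the probability density proportional to $\rho_{ab}(u/\ell)$, extended by zero. On $(0,\ell)$ it satisfies $(\log g)''\le-1$. Let $I(s)$ be whichever of $(0,s)$ and $(s,\ell)$ has smaller mass, and let $P(s)$ be this mass. We first show that
\begin{equation}\label{eq:hazard}
P(s)\le2\min(1,\ell)\,g(s),\qquad\int_{I(s)}|u-s|\,g(u)\,du\le2P(s).
\end{equation}
Let $s_0$ be the median. On at least one side of $s_0$ we have $g(u)\le g(s_0)e^{-(u-s_0)^2/2}$. Integrating over that side gives the first inequality at $s_0$. By log-concavity, $g(s+v)/g(s)$ is nonincreasing in $s$ for each $v\ge0$, and so is $g(s)^{-1}\int_s^\ell g$. This proves the first inequality for $s\ge s_0$. For such $s$ it follows that
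\[
\int_s^\ell(u-s)g(u)\,du=\int_s^\ell P(u)\,du\le2\int_s^\ell g=2P(s).
\]
The case $s\le s_0$ is symmetric.

Now put $s=\tau\ell$ and $s'=T\ell$. Then $x_s=x$, $x_{s'}=S_h(x)$ and $P(s)=P(s')$. Let $r=\min(\theta\ell/2,\,1/(1+|x|))$. The formula for $\rho_{ab}$ shows that $g\ge c\,g(s)$ on $[s-r,s+r]$, so $P(s)\ge c\,r\,g(s)$. Differentiating \eqref{eq:S} in $\tau$ and using \eqref{eq:hazard} at $s'$, we obtain
\begin{equation}\label{eq:Ttau}
|\partial_\tau T|=\frac{g(s)}{g(s')}\le\frac{C\min(1,\ell)}{r}\le C\Big(\frac1\theta+1+|x|\Big)\le Cw .
\end{equation}

Next let $\partial$ be the derivative in a unit direction of the variables $(a,b)$, with $\tau$ fixed. Then $|\partial\rho_{ab}(t)|\le|x_{t\ell}|\,\rho_{ab}(t)$. If $\tau\le T$, we differentiate $\int_0^\tau\rho_{ab}=\int_T^1\rho_{ab}$. Otherwise we differentiate the equivalent identity $\int_\tau^1\rho_{ab}=\int_0^T\rho_{ab}$. Dividing by $\int_0^1\rho_{ab}$ and using \eqref{eq:hazard}, we find in both cases that
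\[
\ell\,g(s')\,|\partial T|\le\int_{I(s)}|x_u|\,g(u)\,du+\int_{I(s')}|x_u|\,g(u)\,du\le\big(|x|+|S_h(x)|+4\big)P(s').
\]
(If $s=s'=s_0$, take $I(s)$ and $I(s')$ on opposite sides.) Hence $\ell\,|\partial T|\le CN$. Finally,
\[
DS_h=(1-T)\,Da+T\,Db+(b-a)\otimes\big(\partial_\tau T\,\nabla\tau+\partial_aT\,Da+\partial_bT\,Db\big).
\]
By \eqref{eq:geom}, \eqref{eq:Ttau} and the last bound, each term is at most $CN/\theta=Cw$.
\end{proof}

\end{document}
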